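# On the Reducibility of Perturbed Submodular Functions in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mei, Zhang and Lu add random modular noise to a submodular function and then fix elements of its optima by iterating a test on marginal gains. Each iteration is one round of parallel evaluations. We determine, up to logarithmic factors, how many elements *any* method can fix in $R$ rounds of polynomially many evaluations. Let $\kappa=n^{\Omega(1)}$ be the ratio between the range of the function and the noise scale. For fixed $R$, the optimal worst-case number of undecided elements is $\tilde\Theta(\min\{n,\kappa^{1+1/\beta_R}\})$, where $\beta_R$ is the value of an explicit linear program. We have $\beta_R=\sqrt R-O(1)$ for minimization and $\beta_R=R/2+O(\sqrt R)$ for maximization. The NP-hard problem is therefore the easier one to reduce: it needs quadratically fewer rounds.

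## 1 INTRODUCTION

A submodular optimization problem can often be shrunk before it is solved, by finding elements that belong to every optimum or to none [9, 11, 14]. The classical test examines marginal gains at the two ends of a lattice, and on many functions it finds nothing. Mei, Zhang and Lu [16] proposed adding independent noise from $[-t,t]$ to each element and applying the test to the perturbed function. They bounded the reduction achieved by the first iteration. Their experiments show that a few more iterations achieve much more, and they left the analysis of later iterations open.

In this paper, we ask how far this framework can be improved by replacing the test. We allow any rule that uses $R$ rounds of polynomially many evaluations. Rounds correspond to the iterations of [16], and without a limit on them minimization could simply be solved.

Our contributions are as follows. First, for a function of range $\Delta$ on $n$ elements, we give an $R$-round rule that fixes almost all elements once $t$ exceeds

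$$\Delta\cdot n^{-\beta_R/(\beta_R+1)}$$

by a logarithmic factor. The classical test can fail completely even at $t=\Delta$. Second, we construct functions showing that this scale is optimal up to a logarithmic factor, for every fixed $R$ and for both problems. Third, we evaluate the exponents. For minimization, the second round does not improve the exponent, while for maximization it does. At $t=\Delta\log^{11}n/n$, fixing half the elements takes $\Theta(\log n/\log\log n)$ rounds for maximization and $\Theta((\log n/\log\log n)^2)$ rounds for minimization.

Section 2 gives the model and the exponents, and Section 3 gives the algorithm. Section 4 proves the upper and lower bounds. Section 5 derives the resulting perturbation scales. Section 6 discusses related work, and Section 7 concludes.

## 2 REDUCIBILITY

### 2.1 Notations and Definitions

Let $|N|=n$, and write $f(i|X)=f(X+i)-f(X)$. A function $f:2^N\to\mathbb R$ is *submodular* if $f(i|X)\ge f(i|Y)$ whenever $X\subseteq Y\subseteq N-i$. In that case $\bar f(X)=f(N\setminus X)$ is also submodular. The *range* of $f$ is $\max f-\min f$. We write $a^+=\max\{a,0\}$. A *$\lambda$-sample* of a set contains each of its elements independently with probability $\lambda$.

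Let $f$ be submodular with range at most $\Delta$. Draw the values $r(i)$ independently and uniformly from $[-t,t]$, and put $g(X)=f(X)+\sum_{i\in X}r(i)$. We consider

$$\text{Problem 1: }\min_{X\subseteq N} g(X),\qquad \text{Problem 2: }\max_{X\subseteq N} g(X),$$

abbreviated P1 and P2. We assume $\kappa=\Delta/t\ge1$. In Sections 3 and 4 we rescale so that $t=1$.

A lattice $[S,T]=\{X:S\subseteq X\subseteq T\}$ is *correct* if it contains all optima of $g$. The elements of $T\setminus S$ are *free*, and the others are *fixed*. The *reduction rate* is the fraction of fixed elements.

The noise gives each element a preferred side. For P2, element $i$ prefers to be inside the set if $r(i)>0$ and outside otherwise. For P1 the preferences are reversed. An element is *aligned* in $X$ if it is on its preferred side. We write $X[A]$ for the result of aligning all elements of $A$.

### 2.2 Algorithms

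The algorithms in [16] start from $[\emptyset,N]$. In each iteration they fix every free $i$ with $g(i|S)<0$ or $g(i|T-i)>0$. On a given lattice, this test selects the same elements for P1 and P2.

Suppose $f$ vanishes on $\emptyset$ and $N$ and equals $\Delta$ elsewhere. This function is submodular, and the test fixes nothing for any $t\le\Delta$. We therefore consider a larger class of rules.

**Definition 1.** An *$R$-round reduction* is a randomized algorithm that is given $\Delta$, $t$ and $r$, evaluates $f$ on $R$ batches of sets, and outputs a lattice. Each batch may depend on the answers to earlier batches.

### 2.3 Exponents

**Definition 2.** Consider real variables $\beta$, $b_\ell$ and $x_{m\ell}$, where $1\le\ell\le m\le R$, with

$$b_1\ge\dots\ge b_R\ge1,\qquad \beta\ge x_{m1}\ge\dots\ge x_{mm},\qquad x_{m\ell}\ge b_\ell. \tag{1}$$

For $1\le j<\ell\le m\le R$, consider the constraints

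$$\sum_{k=j+1}^{\ell}(x_{m\ell}+1-b_k)\le b_j, \tag{2}$$

$$\sum_{k=j+1}^{\ell}(x_{m\ell}+1-b_k)\le x_{mj}-b_m. \tag{3}$$

Let $\beta_R^{\min}$ be the least $\beta$ subject to (1) and (2). Let $\beta_R^{\max}$ be the least $\beta$ subject to (1), (2) and (3).

On a logarithmic scale, $b_\ell$ will count the elements that oppose their noise at an optimum and are undetected before round $\ell$. The variable $x_{m\ell}$ will measure how much $f$ depends on these elements.

**Proposition 1.** *For every $R\ge1$,*

$$\sqrt R-\tfrac32\le\beta_R^{\min}\le\sqrt R,\qquad \tfrac{R+1}2\le\beta_R^{\max}\le\tfrac R2+\sqrt{2R}.$$

*For $R=1,2,3$, we have $\beta_R^{\min}=1,1,\frac32$ and $\beta_R^{\max}=1,2,\frac52$.*

The proof is in the appendix. From now on, $\beta$ denotes $\beta_R^{\min}$ for P1 and $\beta_R^{\max}$ for P2.

## 3 REDUCTION BY RANDOM ORDERS

The marginal gains at an endpoint can sum to $n\kappa$. Along an order, their sum is much smaller. For an order $\pi$, let $\pi_i$ be the set of predecessors of $i$.

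**Lemma 1.** *Let $h$ be submodular with range at most $M$.*

*(a) For every order $\pi$, we have $\sum_i h(i|\pi_i)^+\le M$.*

*(b) For a $\lambda$-sample $Z$ of the ground set, $\mathbb E\,(h(\emptyset)-h(Z))^+\le\lambda M$.*

*Proof.* Let $A=\{i:h(i|\pi_i)>0\}$. The sum in (a) is at most $\sum_{i\in A}h(i|\pi_i\cap A)=h(A)-h(\emptyset)\le M$.

Applying (a) to $\bar h$ and the reversed order gives $\sum_i(-h(i|\pi_i))^+\le M$. By submodularity, $h(\emptyset)-h(Z)\le\sum_{i\in Z}(-h(i|\pi_i))^+$. The right side is nonnegative, so taking expectations proves (b). ∎

Our algorithm scores elements by their average gains along random orders. It sets aside those with high scores and then scores the rest again.

> **Algorithm 1: $R$-Round Reduction**
>
> Put $q=\lceil5\log_2n\rceil$, $L=(16R\kappa)^{1/\beta}$, $\varepsilon=1/(64R^2L)$ and $W_1=N$.
>
> For $\ell=1,\dots,R$:
>
> 1. Draw $2n^2q$ independent uniform orders $\pi$ of $W_\ell$.
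> 2. For $i\in W_\ell$, let $\phi_\ell(i)$ be $\kappa/n$ plus the average of $f(i|\pi_i)^++\bar f(i|\pi_i)^+$ over these orders.
> 3. Set $\theta_\ell(i)=16q\,\phi_\ell(i)/\varepsilon$ and $W_{\ell+1}=\{i\in W_\ell:\theta_\ell(i)\le1\}$.
>
> Fix every $i\in W_R$ with $|r(i)|>\theta_R(i)$ on its preferred side. Leave all other elements free.

Each round uses $O(n^3\log n)$ evaluations. The sets $W_\ell$ and the scores do not depend on $r$.

## 4 THEORETICAL ANALYSIS

Both bounds come from Definition 2. An error of Algorithm 1 would produce a feasible solution of value below the optimum. Conversely, an optimal solution supplies the parameters of a hard function.

### 4.1 Reducibility Gain

**Theorem 1.** *Let $n\ge9$ and $R\le n$. For either problem, Algorithm 1 outputs a correct lattice with probability at least $1-1/n$. The expected number of free elements is $O(R^4\kappa^{1+1/\beta}\log n)$.*

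Among the elements with $|r(i)|\ge\frac12$, let $P$ be those that prefer to be inside and $P'$ those that prefer to be outside. Call $Z\subseteq W_\ell\cap(P\cup P')$ an *$(\ell,\lambda)$-anchor* if

$$\max\{f(i|Z\cap P),\ \bar f(i|Z\cap P')\}\le\varepsilon\theta_\ell(i)/\lambda\qquad\text{for all } i\in W_\ell\setminus Z.$$

If such a $Z$ is aligned in $X$, then $Z\cap P\subseteq X$ and $Z\cap P'\subseteq N\setminus X$. Submodularity then gives

$$|f(i|X-i)|\le\varepsilon\theta_\ell(i)/\lambda\qquad\text{for all } i\in W_\ell\setminus Z. \tag{4}$$

**Lemma 2.** *With probability at least $1-1/n$ over the orders and $r$, the following holds for all $\ell\le R$ and $\lambda\in(0,1]$. A $\lambda$-sample of $W_\ell\cap(P\cup P')$ is an $(\ell,\lambda)$-anchor with probability at least $\frac34$.*

*Proof.* The quantities averaged in Step 2 lie in $[0,2\kappa]$. By Hoeffding's inequality [13], $\phi_\ell(i)$ falls below their expectation with probability at most $e^{-q}$. Fix orders for which this never happens. This excludes probability at most $n^{-3}$.

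For $h\in\{f,\bar f\}$, let $u(\nu)$ be the expectation of $h(i|A)^+$ over a $\nu$-sample $A$ of $W_\ell-i$. The function $u$ is nonincreasing. In a random order, $\pi_i$ is a $\nu$-sample with $\nu$ uniform in $[0,1]$. Hence $\nu u(\nu)\le\int_0^1u\le\phi_\ell(i)$.

Let $\mu\in[\frac1{2n},1]$ be a power of two, and take $\nu=\mu/(4q)$. Markov's inequality gives

$$\Pr[\,h(i|A)>8q\phi_\ell(i)/\mu\,]\le\tfrac12.$$

A $(\mu/4)$-sample can be coupled to contain $q$ independent $\nu$-samples. By submodularity, the same event has probability at most $2^{-q}$ for a $(\mu/4)$-sample.

Let $Z$ be a $\mu$-sample of $W_\ell\cap(P\cup P')$. Over the choice of $r$ and $Z$, each of $Z\cap P$ and $Z\cap P'$ is a $(\mu/4)$-sample of $W_\ell$. Thus $Z$ violates the anchor inequality with $2\mu$ in place of $\lambda$ with probability at most $2n2^{-q}$. With probability at least $1-8n2^{-q}$ over $r$, the conditional probability of a violation is at most $\frac14$. There are at most $n^2$ pairs $(\ell,\mu)$, so the total excluded probability is at most $n^{-3}+8n^{-2}\le1/n$.

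For $\lambda\ge1/n$, choose $\mu\le\lambda<2\mu$. A $\lambda$-sample contains a $\mu$-sample, and enlarging $Z$ preserves the inequality. For $\lambda<1/n$, every sample is an anchor, since $\phi_\ell(i)\ge\kappa/n$. ∎

Assume the event of Lemma 2, and fix an optimum $X^*$. Let $D_\ell$ be the set of elements of $W_\ell\cap(P\cup P')$ that are not aligned in $X^*$, and let $d_\ell=|D_\ell|$. These sets are nested: $D_1\supseteq\dots\supseteq D_R$. Lemma 2 and Markov's inequality give two facts.

* **(F1)** For each $\lambda\in(0,1]$, some $(\ell,\lambda)$-anchor contains at most $2\lambda d_\ell$ elements of $D_\ell$.
* **(F2)** For $d=\max\{1,d_\ell\}$, some $(\ell,\frac1{2d})$-anchor avoids $D_\ell$, and so is aligned in $X^*$.

Let $\mathcal Y=\{X^*[A]:A\subseteq D_1\}$. For $X\in\mathcal Y$, let $\operatorname{osc}_\ell(X)$ be the range of $A\mapsto f(X[A])$ over $A\subseteq D_\ell$.

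**Lemma 3.** *Suppose $d_R>0$ and a $(j,\lambda)$-anchor is aligned in $X\in\mathcal Y$. If $j<\ell\le R$, $B>0$ and*

$$\lambda\prod_{k=j+1}^\ell\frac{2LB}{d_k}\ge1,$$

*then $8R\operatorname{osc}_\ell(X)<B$.*

*Proof.* Put $\lambda_j=\lambda$ and $\lambda_k=\lambda_{k-1}\cdot2LB/d_k$. Let $p\le\ell$ be the first index above $j$ with $\lambda_p\ge1$. Let $Z_j$ be the given anchor. For $j<k<p$, take a $(k,\lambda_k)$-anchor $Z_k$ from (F1). Finally, put $Z_p=D_p$.

Start from $X[A]$, where $A\subseteq D_\ell$, and align $Z_{j+1},\dots,Z_p$ in turn. Step $k$ moves at most $2\lambda_kd_k$ elements. Each of them lies in $W_k\setminus Z_{k-1}$, so by (4) it changes $f$ by at most $\varepsilon/\lambda_{k-1}$. The whole step changes $f$ by at most $4LB\varepsilon=B/(16R^2)$.

There are fewer than $R$ steps. The final set does not depend on $A$, because $A\subseteq D_p$. Thus all values $f(X[A])$ are at distance less than $B/(16R)$ from one number. ∎

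*Proof of Theorem 1.* Lemma 1(a) gives $\sum_i\phi_\ell(i)\le3\kappa$. Hence $|W_\ell\setminus W_{\ell+1}|\le\sum_i\theta_\ell(i)\le48q\kappa/\varepsilon$. An element of $W_R$ stays free with probability at most $\theta_R(i)$. The expected number of free elements is therefore at most $48Rq\kappa/\varepsilon$, which gives the stated bound.

For correctness, suppose a fixed element $i$ is not aligned in $X^*$. Put $d=\max\{1,d_R\}$. Optimality, (F2) and (4) give

$$|r(i)|\le2d\varepsilon\theta_R(i)<2d\varepsilon|r(i)|.$$

Therefore $d_R>1/(2\varepsilon)>L$.

Let $\Gamma(X)$ be $f(X)-f(X^*)$ for P1 and $f(X^*)-f(X)$ for P2. Optimality gives $\Gamma(X^*[A])\ge|A|/2$ for $A\subseteq D_1$. For $\ell\le m\le R$, define

$$B_{m\ell}=8R\min\Big\{\operatorname{osc}_\ell(X):\ X\in\mathcal Y,\ \Gamma(X)\le\frac{\ell d_m}{4R}\Big\}.$$

We show that $b_\ell=\log_Ld_\ell$ and $x_{m\ell}=\log_LB_{m\ell}$ are feasible with objective value $\log_L(8R\kappa)$. This value is smaller than $\beta$, which is a contradiction.

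*Constraint (1).* The numbers $B_{m\ell}$ are nonincreasing in $\ell$ and at most $8R\kappa$. Every $X$ in the minimum satisfies

$$\operatorname{osc}_\ell(X)\ge\Gamma(X[D_\ell])-\Gamma(X)\ge d_\ell/2-d_m/4\ge d_\ell/4.$$

Hence $B_{m\ell}\ge d_\ell$.

*Constraint (2).* By definition, $8R\operatorname{osc}_\ell(X^*)\ge B_{m\ell}$. By (F2) and Lemma 3 with $\lambda=1/(2d_j)$, this forces $\prod_{k=j+1}^\ell(LB_{m\ell}/d_k)<d_j$. Taking logarithms gives (2).

*Constraint (3), for P2.* Let $X$ attain $B_{mj}$. Put $\lambda=d_m/(2B_{mj})\le\frac12$, and let $Z$ be a $\lambda$-sample of $W_j\cap(P\cup P')$. Pass from $X$ to $X[Z]$ by making first all additions and then all removals. In each phase, $f$ is a submodular function of the set of moved elements, with range at most $\operatorname{osc}_j(X)$. Two applications of Lemma 1(b) give

$$\mathbb E\,(f(X)-f(X[Z]))^+\le2\lambda\operatorname{osc}_j(X)=\frac{d_m}{8R}.$$

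By Markov's inequality and Lemma 2, some $(j,\lambda)$-anchor $Z$ has $\Gamma(X[Z])\le(j+1)d_m/(4R)$. For $j<\ell\le m$, it follows that $8R\operatorname{osc}_\ell(X[Z])\ge B_{m\ell}$. Lemma 3 now forces $\prod_{k=j+1}^\ell(LB_{m\ell}/d_k)<B_{mj}/d_m$, which gives (3). ∎

The last step is where the two problems differ. A sparse random move can lower a submodular function only slightly in expectation, but it can raise it by almost its whole range.

### 4.2 Lower Bound

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Suppose $Q\ge n\ge2$ and*

$$\kappa_0:=CR^6\,n^{\beta/(\beta+1)}\log Q\le n/100.$$

*For either problem, there is a distribution on submodular functions of range at most $\kappa_0$, independent of $r$, on which every $R$-round reduction with at most $Q$ evaluations satisfies*

$$\Pr[\text{the output is correct and has reduction rate at least }\delta]\le\delta.$$

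The construction has $R+1$ hidden layers. The function forces their positions at every optimum, but a round of evaluations reveals only one layer.

**Layers.** We reuse the letters $L$, $d$ and $B$ for the counterparts of the quantities above. Take an optimal solution in Definition 2. Extend it by

$$b_{R+1}=x_{R+1,R+1}=0,\qquad x_{R+1,\ell}=x_{R\ell}\quad(\ell\le R).$$

Constraint (2), and (3) for P2, continue to hold for $m=R+1$. For $\ell\le R$ they follow from the case $m=R$. For $\ell=R+1$ the left side is at most $1$ and the right sides are at least $1$.

Set

$$L=n^{1/(\beta+1)},\quad s=\lceil16/\delta^2\rceil,\quad K=10Rs,\quad G=C_1R\log Q,\quad C=540sC_1,$$

where $C_1$ is sufficiently large in terms of $\delta$. In particular, $G\ge8Rs$. Put

$$\bar d_\ell=L^{b_\ell},\qquad d_\ell=s\lceil\bar d_\ell\rceil,\qquad B_{m\ell}=L^{x_{m\ell}}.$$

Then $\bar d_\ell\le d_\ell\le2s\bar d_\ell$ and $\bar d_\ell\le B_{m\ell}\le n/L$.

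Layer $\ell$ consists of two *blocks* $I_\ell$ and $O_\ell$, each of size $d_\ell$. Choose all $2R+2$ blocks uniformly at random, subject to being disjoint, and let $H$ be their union. The hypothesis gives $n\ge L\ge100CR^6\log Q$. Hence $|H|\le8Rsn/L\le\delta n/(200R)$.

**Gadgets.** Fix $1\le\ell\le m\le R+1$ and write $B=B_{m\ell}$. Define

$$\lambda_\ell=1,\qquad \lambda_{j-1}=\lambda_j\min\{1,\bar d_j/(LB)\}\quad(1\le j\le\ell).$$

Thus $\lambda_0\le\dots\le\lambda_{\ell-1}\le1/L$. Let $1\le j<\ell$. Since the $\bar d_k$ are nonincreasing, $\lambda_j=\prod_{k=j'+1}^{\ell}\bar d_k/(LB)$ for some $j'$ with $j\le j'<\ell$. Constraint (2) then gives $\lambda_j\ge1/\bar d_{j'}\ge1/\bar d_j$. Together with $LB\le n$, this yields

$$1\le\lambda_j\bar d_j\le n\lambda_{j-1}\le\frac{n\lambda_j\bar d_j}{LB}\qquad(1\le j\le\ell). \tag{5}$$

For P2, constraint (3) gives in the same way

$$\lambda_j\ge\bar d_m/B_{mj'}\ge\bar d_m/B_{mj}\qquad(1\le j<\ell). \tag{6}$$

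Put $\sigma_j=4R\lambda_jd_j$ for $j<\ell$, and $\sigma_\ell=d_\ell$. Also put $c_j=Gn\lambda_{j-1}$ and $\tau_j=(2R+j)c_j$. The $c_j$ are nondecreasing, and (5) gives $c_j\ge\max\{G,\sigma_j\}$.

Given a block $A_j$ from each layer $j\le\ell$, define

$$v_j(Y)=|Y\setminus H|+\sum_{\text{all blocks }A}\min\{|Y\cap A|,c_j\},$$

$$a_j(Y)=\min\{|Y\cap A_j|,c_j\},\qquad z_j(Y)=\min\{a_j(Y),(v_j(Y)-\tau_j)^+\}.$$

The gadget is

$$F(Y)=KB\left[\sum_{j=1}^\ell\frac{\min\{v_j(Y),\tau_j\}}{\sigma_j}-\prod_{j=1}^\ell\Big(1-\frac{z_j(Y)}{\sigma_j}\Big)^+\right]. \tag{7}$$

Block $A_j$ affects the product only when $v_j$ exceeds $\tau_j$. A typical set of that size already makes an earlier factor vanish. The caps $c_j$ prevent an algorithm from reaching $\tau_j$ using only blocks it has found.

For each pair $(m,\ell)$ we use two gadgets.

* The first is evaluated at $Y=X$ and has $A_j=O_j$ for $j<\ell$. Its last block is $A_\ell=O_\ell$ for P1 and $A_\ell=I_\ell$ for P2.
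* The second is evaluated at $Y=N\setminus X$, with $I$ and $O$ interchanged.

Let $f(X)$ be the sum of all $(R+1)(R+2)\le6R^2$ gadgets.

**Lemma 4.** *The function $f$ is submodular and has range at most $\kappa_0$.*

*Proof.* Each $y_j=a_j+\min\{v_j-a_j,\tau_j\}$ is monotone and submodular. Moreover, $\min\{y_j,\tau_j\}=\min\{v_j,\tau_j\}$ and $(y_j-\tau_j)^+=z_j$. Substituting in (7) writes $F=\Phi(y_1,\dots,y_\ell)$ with $\Phi$ continuous.

The right derivative of $\Phi$ in $y_j$ equals $KB/\sigma_j$ for $y_j<\tau_j$. On $[\tau_j,\tau_j+\sigma_j)$ it equals $KB/\sigma_j$ times the other factors of the product. After that it is zero. It is thus nonnegative and nonincreasing in every coordinate.

When $Y$ grows, the vector $y(Y)$ increases, and its increment on adding an element decreases. Both changes can only lower the increment of $\Phi$. So $F$ is submodular, and hence so is $f$.

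By (5), $\tau_j/\sigma_j\le4RGn/(LB)$. One gadget therefore has range at most $9R^2GKn/L$. The total is at most $54R^4GKn/L=\kappa_0$. ∎

**Lemma 5.** *Suppose $r$ has at least $n/5$ entries in each of $[-1,-\frac12]$ and $[\frac12,1]$. Then every optimum contains all $I_j$ and avoids all $O_j$.*

*Proof.* Let $X^*$ be an optimum. At most $2\kappa_0\le n/50$ elements with $|r(i)|\ge\frac12$ are not aligned in it. So $X^*$ and its complement each have at least $n/10$ elements outside $H$. This exceeds every $\tau_j+c_j\le5RGn/L\le\kappa_0$. On all sets that agree with $X^*$ outside $H$, each gadget thus equals a constant minus

$$KB\prod_{j\le\ell}\big(1-|Y\cap A_j|/\sigma_j\big)^+.$$

Put $X^\circ=(X^*\setminus H)\cup\bigcup_jI_j$ and $w_j=|I_j\setminus X^*|+|O_j\cap X^*|$. Suppose some $w_j$ is positive. Replacing $X^*$ by $X^\circ$ changes the noise term by at most $\sum_jw_j$. We show that it improves $f$ by more, contradicting optimality.

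For P1, all products equal $1$ at $X^\circ$, so every gadget is at most its value at $X^*$. The gadgets with $m=\ell$ give

$$f(X^*)-f(X^\circ)\ge\sum_\ell KB_{\ell\ell}\frac{w_\ell}{d_\ell}\ge5R\sum_\ell w_\ell.$$

For P2, all products vanish at $X^\circ$. For every pair $\ell\le m$, its two gadgets give

$$f(X^\circ)-f(X^*)\ge KB_{m\ell}\frac{w_\ell}{d_\ell}\prod_{j<\ell}\Big(1-\frac{w_j}{\sigma_j}\Big)^+.$$

Choose $m$ to maximize $w_m$. Let $\ell$ be the first index with $B_{m\ell}w_\ell/d_\ell\ge\bar d_mw_m/d_m$. The index $m$ qualifies, so $\ell\le m$. For $j<\ell$, inequality (6) and $w_m\le2d_m$ give $w_j\le2\lambda_jd_j=\sigma_j/(2R)$. The product is therefore at least $\frac12$, and

$$f(X^\circ)-f(X^*)\ge\frac{Kw_m}{4s}>(R+1)w_m\ge\sum_jw_j.\qquad∎$$

Let $f^{(k)}$ be defined by the same formulas and numerical parameters as $f$, with all blocks in layers above $k$ replaced by empty sets. It depends only on the first $k$ layers.

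**Lemma 6.** *Fix $k\le R$, the layers below $k$, and a set $X$. Then $\Pr[f(X)\ne f^{(k)}(X)]\le12R^2e^{-G/8}$.*

*Proof.* Consider one gadget, with argument $Y$. Let $U$ be the complement of the fixed layers. Put $u=|Y\cap U|$ and $H'=H\cap U$. The set $H'$ is uniform in $U$ and has density at most $1/(100R)$.

A hypergeometric variable with mean $\mu$ exceeds $a\ge\mu$ with probability at most $(e\mu/a)^a$. It falls below $\mu/2$ with probability at most $e^{-\mu/8}$ [13]. Hence, except with probability $2e^{-G/8}$, both of the following hold.

* **(E1)** $|Y\cap H'|\le\max\{u/(10R),G\}$.
* **(E2)** If $k<\ell$ and $u\ge c_{k+1}$, then $|Y\cap A_k|\ge\sigma_k$.

For (E2), the mean is at least $G\lambda_kd_k\ge\max\{G,2\sigma_k\}$. We show that these events imply $F(Y)=F^{(k)}(Y)$.

Fix $j\le\ell$. If $|Y\cap H'|\le c_j$, then $v_j=v_j^{(k)}$. Otherwise (E1) gives $c_j<|Y\cap H'|\le u/(10R)$. In that case $|Y\setminus H|\ge9Rc_j$, so both $v_j$ and $v_j^{(k)}$ are at least $\tau_j+c_j$. It follows that the sums in (7) agree, and that $z_j=z_j^{(k)}$ for $j\le k$.

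For $j>k$ we have $z_j^{(k)}=0$. It remains to treat the case where $z_j>0$ for some $j>k$, so that $v_j>(2R+j)c_j$. The fixed layers contribute at most $2Rc_j$ to $v_j$. Thus $u\ge c_j\ge c_{k+1}$, and (E2) gives $a_k\ge\sigma_k$. Also,

$$v_k\ge(c_k/c_j)\,v_j\ge(2R+k+1)c_k=\tau_k+c_k.$$

Therefore $z_k=a_k\ge\sigma_k$, and both products vanish. A union bound over the gadgets completes the proof. ∎

*Proof of Theorem 2.* Fix $r$ and the algorithm's random bits. Consider a simulated run in which round $k$ is answered by $f^{(k)}$, stopped if it exceeds $Q$ evaluations. Its queries in round $k$ depend only on the layers below $k$. By Lemma 6, all simulated answers equal those of $f$, except with probability $12R^2Qe^{-G/8}\le\delta/4$. When they do, the real and simulated runs coincide.

The simulated output $[S,T]$ depends only on the first $R$ layers. Suppose its reduction rate is at least $\delta$. Then one of $S$ and $N\setminus T$ has at least $\delta n/4$ elements outside those layers. If it is $S$, the block $O_{R+1}$ avoids it with probability at most $(1-\delta/4)^s\le\delta/4$. If it is $N\setminus T$, the same holds for $I_{R+1}$.

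By Lemma 5, a correct lattice has $S\cap O_{R+1}=\emptyset$ and $I_{R+1}\subseteq T$. The hypothesis of that lemma fails with probability $e^{-\Omega(n)}\le\delta/4$. The three probabilities sum to less than $\delta$, and Lemma 4 gives submodularity and the range bound. ∎

## 5 PERTURBATION SCALES

We now combine the two theorems. The notation $\tilde\Theta$ hides powers of $\log n$.

**Corollary 1.** *Fix $R$ and $\gamma>0$, and let $\kappa\ge n^\gamma$. Consider $R$-round reductions that use polynomially many evaluations and are correct with probability at least $\frac12$. The optimal worst-case expected number of free elements is*

$$\tilde\Theta\big(\min\{n,\kappa^{1+1/\beta}\}\big).$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, take $\delta=\frac14$ and the largest $n'\le n$ for which Theorem 2 on $n'$ elements has $\kappa_0\le\kappa$. Then $n'$ has the stated order, and $\kappa_0\le n'/100$ for large $n$. Add $n-n'$ elements on which $f$ does not depend. With probability at least $\frac14$, the reduction leaves at least $3n'/4$ of the original elements free. ∎

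The scale needed to guarantee any constant reduction rate in $(0,1)$ is thus $t=\tilde\Theta(\Delta n^{-\beta/(\beta+1)})$. Proposition 1 gives the following values of $t/\Delta$, up to logarithmic factors.

| Rule | Minimization | Maximization |
|---|---|---|
| Endpoint test, any number of rounds | $1$ | $1$ |
| Best with 1 round | $n^{-1/2}$ | $n^{-1/2}$ |
| Best with 2 rounds | $n^{-1/2}$ | $n^{-2/3}$ |
| Best with 3 rounds | $n^{-3/5}$ | $n^{-5/7}$ |
| Best with $R$ rounds, $R$ large | $n^{-1+(1+o(1))/\sqrt R}$ | $n^{-1+(2+o(1))/R}$ |

Both theorems also allow $R$ to grow with $n$.

**Corollary 2.** *Fix $a\ge11$ and let $t=\Delta\log^an/n$. With polynomially many evaluations, the number of rounds needed to output a correct lattice of reduction rate at least $\frac12$ with probability $\frac23$ is $\Theta((\log n/\log\log n)^2)$ for P1 and $\Theta(\log n/\log\log n)$ for P2.*

*Proof.* Take the least $R$ with $\beta\ge\log n/\log\log n$. Then $R=O(\log^2n)$, and Theorem 1 leaves $O(n\log^{10-a}n)=o(n)$ elements free in expectation. Markov's inequality gives the required success probability.

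Conversely, suppose $\beta+1\le\log n/((a+14)\log\log n)$. Again $R=O(\log^2n)$, so $\kappa_0=O(n/\log^{a+1}n)\le\kappa$. Theorem 2 applies with $\delta=\frac12$. Proposition 1 converts both conditions on $\beta$ into the stated bounds on $R$. ∎

**Remark 1.** The performance loss bound in [16, Theorem 2] is $nt$ times the reduction rate. At a constant rate, it improves on the trivial bound $\Delta$ only if $t=O(\Delta/n)$. By Theorem 2, no rule with a bounded number of rounds and polynomially many evaluations guarantees a constant rate at that scale.

## 6 RELATED WORK

The endpoint test appears in Fujishige [9] and Iyer et al. [14] for minimization, and in Goldengorin [11] for maximization. The perturbation model and the reduction rate are due to Mei et al. [16]. Their guarantee depends on a curvature and on the sum of the endpoint gains, whereas Theorem 1 depends only on the range. Nath and Kuhnle [17] and Kuhnle [15] study pruning that preserves an approximate solution of a constrained problem. Graur et al. [12] identify elements of minimizers in parallel when a sparse minimizer exists.

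Balkanski and Singer [1] introduced round complexity to submodular maximization. For the unconstrained problem, Ene and Nguyen [6] give tight round bounds for a $(\frac12-\epsilon)$-approximation. For minimization, lower bounds of $\Omega(\log n/\log\log n)$, $\tilde\Omega(n^{1/3})$ and $\Omega(n/\log n)$ rounds appear in [2], [4] and [5]. These results concern solving an unperturbed problem and do not give Theorem 2. For example, the functions in [4] have marginal gains in $\{-1,0,1\}$ and range $\Theta(n)$. One endpoint test fixes almost all their elements once $t\gg\Delta/n$.

Several of our tools come from earlier work. The use of random layers that mask later layers follows [2]. The amplification in Lemma 2 is the idea behind the boosting lemma of Goemans and Vondrák [10], which Feldman and Vondrák [8] applied to marginal gains. Lemma 1(b) is a variant of the sampling lemma of Feige et al. [7]. The scores in Algorithm 1 are sampled Shapley values with positive parts taken. The composition argument in Lemma 4 is standard; see [3]. To our knowledge, the exponents, the matching constructions and the separation between the two problems are new.

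## 7 CONCLUSIONS

We determined the optimal worst-case exponent of reducibility for every fixed number of rounds. Replacing the endpoint test lowers the required perturbation by a polynomial factor, and our constructions show that no further polynomial gain is possible. Although the endpoint test treats minimization and maximization alike, the best rules for them differ quadratically in their number of rounds.

Logarithmic factors remain between our bounds, and Algorithm 1 has a small probability of error. It would be useful to remove both, and to find the corresponding exponents under constraints.

## Appendix

### A Proof of Proposition 1

**Minimization.** We may take $x_{m\ell}=b_\ell$, since this only relaxes (2). That constraint becomes $\sum_{k=j}^{\ell-1}(b_\ell+1-b_k)\le b_\ell$. The summands are nondecreasing in $k$, so the constraints for a given $\ell$ are equivalent to

$$\sum_{k<\ell}(b_\ell+1-b_k)^+\le b_\ell. \tag{8}$$

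For the upper bound, take $b_\ell=\sqrt{R+1-\ell}$. Fix $\ell$, put $p=R+1-\ell$, and let $\psi(y)=(1+\sqrt p-\sqrt{p+y})^+$. This function is convex, is at least $\frac34$ on $[0,\frac12]$, and has $\int_0^\infty\psi=\sqrt p+\frac13$. The left side of (8) is at most

$$\sum_{y\ge1}\psi(y)\le\int_{1/2}^\infty\psi\le\sqrt p+\tfrac13-\tfrac38<b_\ell.$$

For the lower bound, let $J_\ell=[b_\ell+\frac12,b_\ell+\frac32]$, and let $\nu(y)$ count the intervals containing $y$. For $k<\ell$, the length of $J_k\cap J_\ell$ is $(b_\ell+1-b_k)^+$. So (8) gives

$$\int\frac{\nu(y)^2}{y}\,dy\le\sum_\ell\frac{1+2b_\ell}{b_\ell+1/2}=2R.$$

By Cauchy–Schwarz, $R^2=(\int\nu)^2\le2R\int_0^{\beta+3/2}y\,dy=R(\beta+\frac32)^2$.

**Maximization.** Fix $m$, and write $\eta_p=b_{m-p}-b_m$ and $\xi_p=x_{m,m-p}-b_m$. Constraint (3) reads

$$\xi_{p+k}\ge k(\xi_p+1)-\sum_{a=p}^{p+k-1}\eta_a\qquad(p\ge0,\ k\ge1,\ p+k\le m-1). \tag{9}$$

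Put $p_k=k(k+1)/2$.

For the lower bound, we claim that $b_m\le\beta-(m-1)/2$ for all $m$. Consider the first $m$ for which this fails. Then $\eta_a\le a/2$ for all $a\le m-1$. Start from $\xi_0\ge0$ and apply (9) with $p=p_{k-1}$. By induction, $\xi_{p_k}\ge(p_k+k)/2$ whenever $p_k\le m-1$. The largest such $k$ satisfies $p_k+k\ge m-1$. Hence $\beta-b_m\ge\xi_{p_k}\ge(m-1)/2$, a contradiction. The claim and $b_R\ge1$ give $\beta\ge(R+1)/2$.

For the upper bound, let $u(p)=\max\{k:p_k\le p\}$, and take

$$b_\ell=\sqrt{R/2}+\frac{R+1-\ell}2,\qquad x_{m\ell}=b_\ell+\frac{u(m-\ell)}2.$$

Since $u(m-\ell)\le\sqrt{2R}$, constraint (1) holds with $\beta=R/2+\sqrt{2R}$. Also $x_{mj}-b_m\le b_j$, so (2) follows from (3). Writing $u=u(p)$, inequality (9) becomes

$$2u(p+k)\ge2ku+3k-k^2-2p.$$

Put $w=k-u$. Since $2p\ge u^2+u$, the right side is at most $2u+3w-w^2$. This is at most $2u$ unless $w\in\{1,2\}$. In those cases it equals $2u+2$, and $p+k\ge p_{u+1}$ gives $u(p+k)\ge u+1$. So (9) holds.

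**Small values.** For $R=1$, and for P1 with $R=2$, setting all variables to $1$ is optimal.

For P1 with $R=3$, constraint (2) gives $b_1+b_2\ge b_3+2\ge3$. The solution $b=(\frac32,\frac32,1)$ attains $\beta=\frac32$.

For P2, constraint (3) with $m=2$ gives $b_2\le\beta-1$. Thus $\beta\ge2$, which for $R=2$ is attained by $b=(2,1)$ and $x_{m\ell}=b_\ell$. For $R=3$, constraint (3) with $j=1$ and $\ell=m=3$ gives $\beta+b_2\ge4$, so $\beta\ge\frac52$. This is attained by $b=(\frac52,\frac32,1)$, with $x_{32}=2$ and $x_{m\ell}=b_\ell$ otherwise. ∎
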